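# Weak Threshold Representations of Almost All Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear combination of input functions *weakly represents* a Boolean function $f$ if it is not identically zero and agrees in sign with $f$ wherever it does not vanish. The spectral lower bound on the number of terms cannot exceed $2^{n/2}$, and the usual counting argument does not apply. We bound the correlation of a random function with all sparse linear combinations at once. The bound yields the following for almost all $n$-variable functions $f$: (1) the fewest parities that weakly represent $f$ number $\Theta(2^n/(n\log n))$; (2) equivalently, this is the fewest parities that an adversary must delete so that $f$ is not a threshold function of the remaining ones; (3) for every $S$, the best uniform approximation of $f$ after the worst deletion of $S$ parities has error of order $\min\{1,(S\log(2S)\log(2^{n+1}/S)/2^n)^{1/2}\}$; (4) $f$ is stably determined by its spectrum after any $c\,2^n/(n\log n)$ coefficients are erased, and this is optimal up to the constant $c$. The lower bounds in (1) and (2), the upper bound in (3), and the stability in (4) hold for every fixed orthogonal basis of Boolean functions.

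## 1 Introduction

### 1.1 Background

Roychowdhury, Siu, Orlitsky, and Kailath [14] treat a Boolean function $f$ as a vector with $2^n$ coordinates. A threshold gate can compute $f$ exactly when the span of its inputs meets the interior of the orthant of $f$. Extending a theorem of Bruck [5], they show that a gate with $S$ orthogonal inputs can compute $f$ only if some input has correlation at least $1/S$ in magnitude with $f$.

This *spectral bound* remains true when the span merely touches the closed orthant at a nonzero point. Such *weak representations* were introduced by Aspnes, Beigel, Furst, and Rudich [2]. They are the dual objects of the theory: a weak representation by some members of an orthogonal basis certifies that no gate can compute $f$ from the other members. The fewest parities that weakly represent $f$ is called the *weak density* of $f$.

For ordinary representations, Cover's counting argument [8] shows that almost all functions need a constant fraction of the $2^n$ parities. The argument fails for weak representations, because a vector with $K$ nonzero coordinates belongs to $2^{2^n-K}$ orthants. Saks [16] asked whether the weak density of almost all functions is nevertheless $\Omega(2^n)$. O'Donnell and Servedio [12] showed that it is $O(2^n/n)$. To our knowledge, the best lower bound on record is the spectral one, $\Omega(2^{n/2}/\sqrt n)$; see [16, 12].

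We close this gap. The answer is $\Theta(2^n/(n\log n))$, so neither of the earlier bounds is tight. The proof also determines, up to a constant factor, the approximation error caused by deleting any given number of parities. Recent results on the threshold degree [1] and the low-degree spectrum [6] of random functions concern a set of parities fixed in advance. Here the set may depend on the function.

### 1.2 Framework

Let $N=2^n$. A Boolean function is a vector in $\{-1,1\}^N$, with coordinates indexed by $x\in\mathbb F_2^n$. For $u,v\in\mathcal R^N$ we use the normalized quantities

$$\langle u,v\rangle=\frac1N\sum_x u(x)v(x),\qquad \|u\|_1=\frac1N\sum_x|u(x)|,\qquad \|u\|_2^2=\langle u,u\rangle .$$

The ordinary Euclidean length of a coefficient vector $\beta$ is written $|\beta|$. The base of $\log$ is 2. *Almost all* means a fraction tending to 1 as $n\to\infty$.

Fix Boolean *input functions* $f_1,\ldots,f_R$, and let $1\le S\le R$. A vector $p=\sum_i\beta_if_i$ is *$S$-sparse* if at most $S$ of the $\beta_i$ are nonzero. The input functions are *$(S,\kappa)$-independent* if

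$$|\beta|\le\kappa\,\Big\|\sum_i\beta_if_i\Big\|_2\quad\text{whenever $\beta$ has at most $2S$ nonzero entries.}\tag{1}$$

Necessarily $\kappa\ge1$. Mutually orthogonal functions satisfy (1) with $\kappa=1$. An *orthogonal basis* is a set of $N$ mutually orthogonal Boolean functions. The main example is the set of parities.

A nonzero vector $p$ *weakly represents* $f$ if $f(x)p(x)\ge0$ for all $x$. The *weak density* $W(f)$, relative to the given input functions, is the least $S$ for which some $S$-sparse vector weakly represents $f$. We study it through

$$\Delta_S(f)\stackrel{\rm def}{=}\max\{\langle f,p\rangle:\ p\text{ is $S$-sparse},\ \|p\|_1\le1\}.$$

If $Y$ is a matrix whose columns are input functions, then, as in [14], the *correlation vector* and the *approximation error* are

$$C_{fY}=Y^Tf/N,\qquad \epsilon_{fY}=\min_{\mathbf w}\|f-Y\mathbf w\|_\infty .$$

The function $f$ is a *threshold function* of the columns of $Y$ if $f(x)(Y\mathbf w)(x)>0$ for some $\mathbf w$ and all $x$. By scaling $\mathbf w$, this is equivalent to $\epsilon_{fY}<1$.

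### 1.3 Results

The following standard duality connects these notions.

**Lemma 1** $W(f)\le S$ if and only if $\Delta_S(f)=1$. For an orthogonal basis, $\Delta_S(f)$ is the maximum of $\epsilon_{fY}$ over all $Y$ obtained by deleting $S$ basis functions. Hence $f$ is a threshold function of every set of $N-S$ basis functions if and only if $S<W(f)$.

**Proof:** We have $\langle f,p\rangle\le\|p\|_1$, with equality exactly when $f(x)p(x)\ge0$ for all $x$. This gives the first claim. If $V$ is the span of the deleted functions, the columns of $Y$ span $V^\perp$. By linear-programming duality,

$$\min_{q\in V^\perp}\|f-q\|_\infty=\max\{\langle f,p\rangle:\ p\in V,\ \|p\|_1\le1\}.$$

Maximize over the deleted set. □

For orthogonal inputs, each coefficient of $p$ has magnitude at most $\|p\|_1$. Therefore

$$\Delta_S(f)\le S\hat C,\qquad\text{where }\hat C=\max_i|\langle f,f_i\rangle| .\tag{2}$$

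This is the spectral bound. For a basis, $\hat C\ge N^{-1/2}$, so (2) says nothing when $S\ge\sqrt N$.

Sections 2 and 3 replace the linear growth in (2) by essentially square-root growth. Put

$$\lambda(S)\stackrel{\rm def}{=}\log(2S)\,\log(2N/S).$$

For every fixed orthogonal basis, almost all $f$ satisfy

$$\Delta_S(f)=O\Big(\sqrt{S\lambda(S)/N}\Big)\quad\text{for all }1\le S\le N.\tag{3}$$

The underlying theorem needs only (1), so it also covers input functions that are not orthogonal.

In Section 4 we show that, for the parities, almost all functions have

$$W(f)=\Theta\Big(\frac{2^n}{n\log n}\Big).$$

More generally, negate each value of an arbitrary Boolean function independently with probability $\rho$, where $2^{-n/4}\le\rho\le1/2$. With high probability the weak density of the result is $\Omega(\rho N/(n\log(n/\rho)))$. For the parities this order is attained when the original function is constant.

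In Section 5 we show that (3), truncated at 1, is tight for the parities for every $S$. We also extend the uniqueness theorem of [7, 14], for almost all functions, to correlation vectors with adversarially erased entries.

Our method is related to work on random sampling of function spaces. Talagrand [17] treated the $L_1$ norm on a single fixed subspace, and a factor $\log N\log\log N$ appears in his theorem on selecting characters [18]. Rudelson and Vershynin [15] and Haviv and Regev [10] treated the $L_2$ norm on all sparse combinations, and Dai and Temlyakov [9] treated the $L_1$ norm as well. We expect that the arguments of [15, 10, 9] could be adapted to give $W(f)\ge2^n/n^{O(1)}$, although we have not seen this stated.

To obtain the exact order, we give each sparse vector its own description length at each magnitude. A suitably weighted sum of these lengths is controlled by the $L_1$ norm of the vector, so the number of magnitudes does not enter the bound.

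The lower bounds are probabilistic and do not produce an explicit function. For the maximum of $W(f)$ over all functions, a factor of $\log n$ remains undetermined.

## 2 Approximating Sparse Combinations

Let $\mathcal U$ be the set of vectors $u=\sum_i\beta_if_i$ such that $\beta$ has at most $2S$ nonzero entries and $|\beta|\le1/\sqrt{2S}$. We give two ways of approximating $\mathcal U$ by a small set. The first is better for small $S$, and the second for large $S$.

Both start by writing $u$ as an average. By the Cauchy–Schwarz inequality, $b=\sum_i|\beta_i|\le1$. Give the signed function $\sigma f_i$, where $\sigma=\pm1$, the probability

$$\pi(i,\sigma)=\max\{\sigma\beta_i,0\}+\frac{1-b}{2R}.$$

A random signed function drawn from $\pi$ has mean $u$, and

$$\sum_{i,\sigma}\pi(i,\sigma)^2\le2|\beta|^2+\frac1R\le\frac2S.\tag{4}$$

The first lemma is Maurey's sampling argument [13]. We write $t_+=\max\{t,0\}$, applied coordinatewise.

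**Lemma 2** Let $0<\theta\le1$ and $D\ge1$. There is a set $\mathcal N\subset\mathcal R^N$ with

$$\ln|\mathcal N|\le5\theta^{-2}\ln(eD)\ln(3R)$$

such that every $u\in\mathcal U$ has a $v\in\mathcal N$ satisfying

$$\big\|(|u-v|-\theta)_+\big\|_2\le\theta/\sqrt D.\tag{5}$$

**Proof:** Let $m=\lceil4\theta^{-2}\ln(eD)\rceil$, and let $\mathcal N$ consist of all averages of $m$ signed input functions. There are at most $(2R)^m$ of them.

Draw the $m$ functions independently from $\pi$, and let $v$ be their average. Hoeffding's inequality gives $\Pr(|u(x)-v(x)|>t)\le2e^{-mt^2/2}$ for each $x$. Hence

$$\mathbb E\,(|u(x)-v(x)|-\theta)_+^2\le\int_0^\infty4s\,e^{-m(\theta+s)^2/2}\,ds\le\frac4m\,e^{-m\theta^2/2}\le\frac{\theta^2}D .$$

Averaging over $x$ shows that some $v$ satisfies (5). □

The second lemma describes $u$ by a list of points rather than a list of functions. It uses multiplicative updates, as in Littlestone's Winnow algorithm [11]. The idea of turning such a mistake bound into a covering bound is taken from Zhang [20].

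**Lemma 3** Let $0<\theta\le1$. There is a set $\mathcal N\subset\mathcal R^N$ with

$$\ln|\mathcal N|\le2\theta^{-2}\ln(4R/S)\ln(3N)$$

such that every $u\in\mathcal U$ has a $v\in\mathcal N$ with $\|u-v\|_\infty\le\theta$.

**Proof:** We maintain a distribution $\nu$ on the $2R$ signed functions, initially uniform. Let $v$ denote its mean, and let $\Phi=\sum\pi\ln(\pi/\nu)\ge0$ be the relative entropy. By Jensen's inequality and (4), initially

$$\Phi\le\ln\Big(2R\sum\pi^2\Big)\le\ln(4R/S).$$

Suppose that $s\,(u(x)-v(x))>\theta$ for some point $x$ and sign $s$. Multiply the probability of each signed function $g$ by $e^{\theta sg(x)}$, and renormalize. By Hoeffding's lemma, this lowers $\Phi$ by

$$\theta s\,u(x)-\ln\mathbb E_{g\sim\nu}\,e^{\theta sg(x)}\ \ge\ \theta s\,(u(x)-v(x))-\theta^2/2\ >\ \theta^2/2 .$$

The process therefore stops after at most $M=\lfloor2\theta^{-2}\ln(4R/S)\rfloor$ steps, and then $\|u-v\|_\infty\le\theta$.

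The final $v$ depends only on the list of pairs $(x,s)$ that were used. There are at most $(2N+1)^M$ such lists. □

## 3 Correlation with Sparse Combinations

Throughout this section the input functions are $(S,\kappa)$-independent. Put

$$D=\kappa^2S,\qquad\ell_1=\ln(eD)\ln(3R),\qquad\ell_2=\ln(4R/S)\ln(3N).$$

Both $\ell_1$ and $\ell_2$ exceed 1.

**Theorem 1 [Correlation Bound]** Let $h\ge\min\{\ell_1,\ell_2\}$. With probability at least $1-e^{-h}$, a uniformly random Boolean function $f$ satisfies

$$\Delta_S(f)\le6000\,\kappa\sqrt{Sh/N}.$$

**Proof:** Let $T$ be the set of $S$-sparse vectors with $\|p\|_1\le1$. For $p\in T$, condition (1) gives $\|p\|_\infty\le\sum_i|\beta_i|\le\sqrt D\,\|p\|_2$. Also, $\|p\|_2^2\le\|p\|_\infty$. Hence

$$\|p\|_2\le\sqrt D,\qquad\|p\|_\infty\le D.\tag{6}$$

*Step 1: the profile of a vector.* For $j\ge0$ define

$$\tau_j=2^{-j}D,\qquad\mu_j(p)=\frac1N\sum_x\min\Big\{1,\frac{p(x)^2}{\tau_j^2}\Big\},\qquad k_j(p)=\max\{1,\lceil D\mu_j(p)\rceil\}.$$

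By (6), $k_0=1$. Since $\mu_{j+1}\le4\mu_j$, we have $k_{j+1}\le4k_j$.

For $t\ge0$, summing separately over $\tau_j\le t$ and $\tau_j>t$ gives $\sum_j\min\{\tau_j,t^2/\tau_j\}\le4t$. Taking $t=|p(x)|$ and averaging over $x$, we get $\sum_j\tau_j\mu_j\le4$. As $k_j\le1+D\mu_j$, it follows that $\sum_j\tau_jk_j\le6D$. With $K_j=k_0+\cdots+k_j$, exchanging the order of summation yields

$$\sum_{j\ge0}\tau_jK_j(p)=2\sum_{j\ge0}\tau_jk_j(p)\le12D\qquad\text{for every }p\in T.\tag{7}$$

*Step 2: a tree of partitions.* Let $H=1622h$. We construct finite partitions $\mathcal P_0,\mathcal P_1,\ldots$ of $T$, each refining the previous one. They do not depend on $f$. Every cell $A\in\mathcal P_j$ has the following properties.

P1: The functions $k_0,\ldots,k_j$ are constant on $A$.

P2: $\|p-p'\|_2\le6\tau_j\sqrt{k_j/D}$ for all $p,p'\in A$.

P3: $A$ contains at most $e^{Hk_j}$ cells of $\mathcal P_{j+1}$.

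In each cell we fix one element as its *representative*. We begin with $\mathcal P_0=\{T\}$ and representative 0. Here P1 holds because $k_0=1$, and P2 follows from (6).

Suppose that $A\in\mathcal P_j$ satisfies P1 and P2 and has representative $a$. Set

$$B=9\tau_j\sqrt{k_j},\qquad\theta=\frac1{18\sqrt{k_j}},\qquad\tau=B\theta=\tau_{j+1}.$$

For $p\in A$, the difference $p-a$ is a combination of at most $2S$ input functions. By (1) and P2, its coefficient vector has length at most $6\tau_j\sqrt{k_j/S}$, which is at most $B/\sqrt{2S}$. Thus $u=(p-a)/B$ belongs to $\mathcal U$.

Use Lemma 2 if $\ell_1\le\ell_2$, and Lemma 3 otherwise. We obtain a set $\mathcal N$ with $\ln|\mathcal N|\le5h\theta^{-2}=1620hk_j$, and for each $p\in A$ a vector $v(p)\in\mathcal N$ satisfying (5). Divide $A$ according to the pair $(v(p),k_{j+1}(p))$. The number of parts is at most

$$4k_j\,e^{1620hk_j}\le e^{Hk_j}.$$

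This proves P3 for $A$ and P1 for its parts.

To verify P2, let $p$ and $p'$ lie in the same part, with common vector $v$. By (5), coordinatewise,

$$|p-a-Bv|\le\tau+r,\qquad|p'-a-Bv|\le\tau+r',$$

where $r,r'\ge0$ and $\|r\|_2,\|r'\|_2\le\tau/\sqrt D$. Thus $|p-p'|$ is bounded both by $2\tau+r+r'$ and by $|p|+|p'|$. It follows that

$$|p-p'|\le\min\{2\tau,|p|\}+\min\{2\tau,|p'|\}+r+r'.$$

The first term has $L_2$ norm at most $2\tau\sqrt{\mu_{j+1}(p)}\le2\tau\sqrt{k_{j+1}/D}$, and the same bound holds for the second. Therefore $\|p-p'\|_2\le6\tau_{j+1}\sqrt{k_{j+1}/D}$, as required.

*Step 3: a union bound.* To each cell of $\mathcal P_{j+1}$ associate the difference $d$ between its representative and that of its parent. By P1, $K_j$ is constant on the cell. By P3 and induction on $j$,

$$\sum_{\text{cells of }\mathcal P_{j+1}}e^{-HK_j}\le1.\tag{8}$$

By Hoeffding's inequality, the bound

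$$|\langle f,d\rangle|\le2\|d\|_2\sqrt{HK_j/N}\tag{9}$$

fails with probability at most $2e^{-2HK_j}$. Since $K_j\ge j+1$, this is at most $2e^{-HK_j}e^{-H(j+1)}$. By (8), the probability that (9) fails for some cell at some level is at most $2/(e^H-1)\le e^{-h}$.

*Step 4: summing along a branch.* Assume that (9) holds for all cells. Let $p\in T$, and let $a_j$ be the representative of its cell in $\mathcal P_j$. Then $a_0=0$. Also $a_j\to p$, by P2 and the bound $k_j\le D+1$.

Both $a_j$ and $a_{j+1}$ lie in the same cell of $\mathcal P_j$. So P2, (9), and (7) give

$$|\langle f,p\rangle|\le\sum_j12\,\tau_j\sqrt{\frac{Hk_jK_j}{DN}}\le12\sqrt{\frac H{DN}}\sum_j\tau_jK_j\le144\sqrt{\frac{HD}N}.$$

Finally, $144\sqrt{1622}<6000$. □

The proof compares two quantities at each magnitude $\tau_j$. The vector $p$ effectively occupies about $Nk_j/D$ coordinates there, and each coordinate carries a random sign. Describing $p$ one magnitude more finely takes only $O(hk_j)$ bits. A concentrated vector faces fewer random signs, but it has a proportionally shorter description. The ratio of the two quantities, of order $N/(Dh)$, is the same for all vectors and magnitudes.

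**Corollary 1** Fix an orthogonal basis. All but a fraction $2^{-n}$ of the Boolean functions satisfy

$$\Delta_S(f)\le9000\sqrt{S\lambda(S)/N}\qquad\text{for all }1\le S\le N.$$

**Proof:** Here $R=N$ and $\kappa=1$.

If $S\le\sqrt N$, then $\ln(eS)\le\log(2S)$ and $\ln(3N)\le2\log(2N/S)$. Hence $\ell_1\le2\lambda(S)$.

If $S\ge\sqrt N$, then $\ln(4N/S)\le(2\ln2)\log(2N/S)$ and $\ln(3N)\le(2\ln2)\log(2S)$. Hence $\ell_2\le2\lambda(S)$.

Apply Theorem 1 with $h=2\lambda(S)$. Since $\lambda(S)\ge n+1$, the failure probabilities for the $N$ values of $S$ add up to less than $2^{-n}$. □

Orthogonality can be relaxed. If the pairwise correlations of $R$ input functions have magnitude at most $1/(4S)$, then the Gram matrix of any $2S$ of them has all eigenvalues at least $1/2$. Theorem 1 then applies with $\kappa=\sqrt2$.

### 3.1 Random Vectors of Small Variance

The same tree handles random vectors whose coordinates are rarely large.

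**Theorem 2** Let $h\ge\ell_2$. Let $\xi\in\mathcal R^N$ have independent coordinates with mean zero, magnitude at most 2, and variance at most $4\rho$. With probability at least $1-e^{-h}$, every $S$-sparse $p$ satisfies

$$|\langle\xi,p\rangle|\le C\Big(\sqrt{\rho Dh/N}+Dh/N\Big)\|p\|_1,$$

where $C$ is an absolute constant.

**Proof:** Construct the partitions using only Lemma 3. Then $r=r'=0$ in Step 2. Hence any two elements of a cell of $\mathcal P_j$ differ by at most $2\tau_j$ in every coordinate. For $j=0$ this follows from (6).

For a difference $d$ in Step 3, $\langle\xi,d\rangle$ is a sum of independent mean-zero terms. They have magnitude at most $4\tau_j/N$ and total variance at most $4\rho\|d\|_2^2/N$. By Bernstein's inequality,

$$|\langle\xi,d\rangle|\le4\|d\|_2\sqrt{\rho HK_j/N}+8\tau_jHK_j/N,$$

except with probability $2e^{-2HK_j}$. Use this in place of (9). The union bound is unchanged. By (7), the sum along a branch is at most $288\sqrt{\rho HD/N}+96HD/N$. □

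## 4 Weak Density

A *$\rho$-perturbation* of a Boolean function $f_0$ is obtained by negating each value of $f_0$ independently with probability $\rho$. For $\rho=1/2$, the result is a uniformly random function.

**Theorem 3** There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$. Fix an orthogonal basis, a Boolean function $f_0$, and $\rho\in[2^{-n/4},1/2]$. Let

$$S=\Big\lfloor\frac{c\,\rho N}{n\log(n/\rho)}\Big\rfloor .$$

With probability at least $1-2^{-n}$, a $\rho$-perturbation $f$ of $f_0$ satisfies $\Delta_S(f)\le1-\rho$, and hence $W(f)>S$.

**Proof:** Choose $c$ so that $C(\sqrt c+c)\le1$, where $C$ is the constant of Theorem 2. For large $n$ we have $S\ge1$, $\ln(3N)\le n$, and

$$\ln(4N/S)\le\ln\frac{8n\log(n/\rho)}{c\rho}\le\log(n/\rho).$$

We may therefore take $h=n\log(n/\rho)$ in Theorem 2, and then $Sh/N\le c\rho$.

The vector $\xi=f-(1-2\rho)f_0$ satisfies the hypotheses of that theorem. So with probability at least $1-e^{-h}$, every $S$-sparse $p$ has

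$$\langle f,p\rangle\le(1-2\rho)\|p\|_1+|\langle\xi,p\rangle|\le(1-\rho)\|p\|_1 .\qquad□$$

For the rest of this section the input functions are the parities. A *$j$-flat* is an affine subspace of $\mathbb F_2^n$ of dimension $j$. Its indicator is a combination of $N/2^j$ parities. Thus

$$f\text{ is constant on a $j$-flat}\quad\Longrightarrow\quad W(f)\le N/2^j.\tag{10}$$

We find a large flat by a second-moment calculation. Błasiok, Lopatto, Luh, Marcinek, and Rao [3] use a calculation of this type for subsampled Hadamard matrices.

**Lemma 4** Let $\rho\in[2^{-n/4},1/2]$. With probability $1-2^{-\Omega(n)}$, a $\rho$-perturbation $f$ of the constant function 1 satisfies

$$W(f)\le\frac{16\rho N}{n\log(n/\rho)}.$$

**Proof:** Let $j$ be the largest integer with $2^j\le n\log(n/\rho)/(8\rho)$. For large $n$, we have $n-2j\ge n/3$ and $j+1\ge\log(n/\rho)$. The ratio $2^i/(i+1)$ is nondecreasing in $i$, so

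$$2\rho\,2^i\le(i+1)\,n/4\qquad(0\le i\le j).\tag{11}$$

Consider the $j$-flats that are graphs of affine maps from $\mathbb F_2^j$ to $\mathbb F_2^{n-j}$. Let $X$ be the number of them on which $f\equiv1$. If $U$ and $U'$ are two independent uniformly chosen graphs, then

$$\frac{\mathbb EX^2}{(\mathbb EX)^2}=\mathbb E\,(1-\rho)^{-|U\cap U'|}\le\mathbb E\,2^{2\rho|U\cap U'|}.$$

The two maps agree on a given $i$-flat of $\mathbb F_2^j$ with probability $2^{-(i+1)(n-j)}$, and there are at most $2^{(i+1)j}$ such flats. Hence $U\cap U'$ has dimension $i$ with probability at most $2^{-(i+1)n/3}$. By (11),

$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le1+\sum_{i=0}^j2^{-(i+1)n/12}.$$

Chebyshev's inequality gives $X>0$ with probability $1-2^{-\Omega(n)}$. Now apply (10). □

Theorem 3 and Lemma 4 match up to a constant factor. Setting $\rho=1/2$ gives the main result.

**Theorem 4 [Weak Density]** For the parities, almost all $n$-variable Boolean functions satisfy

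$$W(f)=\Theta\Big(\frac{2^n}{n\log n}\Big).$$

The lower bound holds, with the same constant, for every fixed orthogonal basis. □

By Lemma 1, a typical function can still be computed by a single gate after any $c\,2^n/(n\log n)$ basis functions are removed, for a suitable absolute constant $c$. The removed set may depend on the function, and the weights are chosen after the removal. Up to a constant factor, no orthogonal basis tolerates fewer removals than the parities.

**Comments:**

1. Small correlations alone do not imply the lower bound. For even $n$, inner product mod 2 has $\hat C=2^{-n/2}$ and is constant on a flat of dimension $n/2$. By (2) and (10), its weak density is exactly $2^{n/2}$.

2. For $n\ge2$, *every* function has $W(f)\le4\cdot2^n/n$, by the standard cube lemma. To see this, let $A_0$ be a set of density $\alpha_0\ge1/2$ on which $f$ is constant. Suppose that $A_i\subseteq A_0$ has density $\alpha_i\ge2^{i+1}/N$ and is a union of cosets of an $i$-dimensional subspace. By averaging, some $z$ outside that subspace makes the density of $A_{i+1}=A_i\cap(A_i+z)$ at least $\alpha_i^2-\alpha_i2^i/N\ge\alpha_i^2/2$. Thus $\alpha_i\ge2^{1-2^{i+1}}$, and the step is available while $2^{i+1}+i\le n$. We reach a flat of dimension $\lfloor\log n\rfloor-1$, and (10) applies.

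3. The maximum weak density therefore lies between the orders $2^n/(n\log n)$ and $2^n/n$. We do not determine it.

## 5 Approximation and Uniqueness with Deleted Inputs

The approximation bound of [14] is expressed through the spectral power of the missing functions. For a typical function and the worst missing set of parities, we can now give the exact order of the error.

We use Talagrand's minoration for random signs, which is proved in the treatment of Bernoulli processes in [19].

**Proposition 1 ([19])** There is an absolute constant $c_1>0$ with the following property. Let $t_1,\ldots,t_M\in\mathcal R^N$ have entries of magnitude at most 1 and pairwise Euclidean distances at least $a$. For uniformly random $f\in\{-1,1\}^N$,

$$\mathbb E\max_if^Tt_i\ge c_1\min\{a\sqrt{\log M},\,a^2\}.$$

**Theorem 5 [Approximation Error]** For almost all $f$, simultaneously for all $1\le S\le N$,

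$$\max_Y\epsilon_{fY}=\Theta\Big(\min\Big\{1,\sqrt{S\lambda(S)/N}\Big\}\Big),$$

where $Y$ ranges over the sets obtained by deleting $S$ of the $N$ parities. The implied constants are absolute.

**Proof:** By Lemma 1, the left side is $\Delta_S(f)$. The upper bound follows from Corollary 1 and $\Delta_S(f)\le1$.

For the lower bound, fix an integer $j$ with $\log n\le j\le n$, and let $L=2^j$. For an affine map $A:\mathbb F_2^j\to\mathbb F_2^{n-j}$ and a vector $b\in\mathbb F_2^j$, define

$$t_{A,b}(y,z)=\begin{cases}(-1)^{b\cdot y}&\text{if }z=A(y),\\0&\text{otherwise.}\end{cases}$$

Each of these vectors is $(N/L)$-sparse and has $L_1$ norm $L/N$. So $Z_j=\max_{A,b}f^Tt_{A,b}$ satisfies

$$\Delta_{N/L}(f)\ge Z_j/L.\tag{12}$$

There are $2^{j(n-j)+n}$ pairs $(A,b)$. The graphs of two different maps share at most $L/2$ points, and vectors with the same $A$ and different $b$ are orthogonal. All pairwise Euclidean distances are therefore at least $\sqrt L$. Proposition 1 gives

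$$\mathbb EZ_j\ge c_1\sqrt{Lm_j},\qquad\text{where }m_j=\min\{j(n-j)+n,\ L\}.$$

Changing one value of $f$ can lower $Z_j$ only if the point lies in the support of a chosen maximizing vector, and then by at most 2. The Efron–Stein inequality thus gives $\operatorname{Var}Z_j\le4L$. By Chebyshev's inequality,

$$Z_j\ge\tfrac12c_1\sqrt{Lm_j}\tag{13}$$

except with probability $O(1/m_j)$. The sum of $1/m_j$ over $\log n\le j\le n$ is $O((\log n)/n)$. Hence almost all $f$ satisfy (13) for all these $j$.

Given $S$, let $j=\max\{\lceil\log(N/S)\rceil,\lceil\log n\rceil\}$. Then $N/L\le S$, so (12) and (13) give

$$\Delta_S(f)\ge\tfrac12c_1\min\Big\{1,\sqrt{(j(n-j)+n)/L}\Big\}.$$

If $j=\lceil\log n\rceil$, then $L<2n$ and the right side is at least $c_1/3$.

Otherwise $L<2N/S$, $\;j+1\ge\log(2N/S)$, and $n-j+1\ge\frac12\log(2S)$. Consequently

$$j(n-j)+n\ge\tfrac12(j+1)(n-j+1)\ge\lambda(S)/4 .$$

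The required bound follows in both cases. □

A threshold function is determined by its correlations with the inputs of the gate [7, 14]. For almost all functions this property survives erasures, and the determination is stable.

**Theorem 6 [Uniqueness under Erasures]** There is an absolute constant $c>0$ such that the following statements hold.

1. Fix an orthogonal basis. For almost all $f$, for every $Y$ obtained by deleting at most $c\,2^n/(n\log n)$ basis functions, and for every $g\in[-1,1]^N$,
$$\|f-g\|_1\le3\,|C_{fY}-C_{gY}|.$$

2. For almost all $f$, there are a Boolean function $g\ne f$ and a set $Y$, obtained by deleting at most $8\cdot2^n/(n\log n)$ parities, such that $C_{gY}=C_{fY}$.

**Proof:** By Theorem 3 with $\rho=1/2$ and Lemma 1, some $\mathbf w$ satisfies $\|f-Y\mathbf w\|_\infty\le1/2$. Thus $\frac12\le f(x)(Y\mathbf w)(x)\le\frac32$ for all $x$. By orthogonality, $|\mathbf w|=\|Y\mathbf w\|_2\le3/2$. As in the uniqueness proof of [14], $f-g$ lies in the closed orthant of $f$. Hence

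$$\tfrac12\|f-g\|_1\le\langle Y\mathbf w,f-g\rangle=\mathbf w^T(C_{fY}-C_{gY})\le\tfrac32\,|C_{fY}-C_{gY}|.$$

For the second statement, take the flat found in the proof of Lemma 4 with $\rho=1/2$, and obtain $g$ by negating $f$ on it. Then $f-g$ is a combination of at most $8\cdot2^n/(n\log n)$ parities. Delete these parities. □

In the setting of the first statement, $f$ is the only solution of the linear constraints $-1\le g(x)\le1$ and $C_{gY}=C_{fY}$. The erased coefficients can therefore be recovered by linear programming, in time polynomial in $2^n$.
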